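\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,indentfirst}
\usepackage[margin=1in]{geometry}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{On Oblique Tensorization in Phase Retrieval: a One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract}: Novikov and Xu showed that ``oblique tensorization'' turns one-dimensional examples of non-uniqueness in phase retrieval into non-trivial multidimensional ones. We give a short proof of their theorem, in full generality, using functions of one complex variable only. The analysis of zero sets in $\C^d$ is replaced by a single choice: the zero or pole nearest to the origin.

\section{Introduction}

In phase retrieval, one tries to recover a complex-valued function $v$ on $\R^d$ knowing only $|\hat v|$, where
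\begin{equation}\label{F}
\hat v(p)=Fv(p)=(2\pi)^{-d}\int_{\R^d}e^{ip\cdot x}v(x)\,dx,\qquad p\in\R^d.
\end{equation}
These data cannot distinguish $v$ from the functions
\begin{align}
v_{\alpha,y}(x)&=e^{i\alpha}v(x-y),\label{A1}\\
\tilde v_{\alpha,y}(x)&=e^{i\alpha}\overline{v(y-x)},\label{A2}
\end{align}
where $\alpha\in\R$, $y\in\R^d$. Such functions are said to be \emph{associated} to $v$, and any other ambiguity is called non-trivial.

For $d=1$ and compactly supported $v$, Walther [10] and Hofstetter [5] showed that the non-trivial ambiguities come from replacing some of the complex zeros of $\hat v$ by their conjugates. For $d\ge2$, ambiguities are tied to factorizations of $\hat v$ and are much rarer; see [2], [8].

Novikov and Xu [6] nevertheless found a large family of them. They multiply one-dimensional Fourier transforms along any finite number of pairwise non-parallel directions $\omega_1,\dots,\omega_N$, and call this oblique tensorization; see Theorem 3.1 of [6]. By convolution, they then obtain examples with strongly disconnected support. Other constructions, based on differential and finite difference operators, are given in [6], [7].

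The substance of the oblique tensorization theorem is that the two resulting functions $f$, $g$ are not associated. The quotient $\hat g/\hat f$ has the form $\prod_jh_j(\omega_j\cdot p)$ with meromorphic $h_j$, and one must show that the zeros and poles of different factors do not all cancel. In [6], this is done in $\C^d$. The zero sets are decomposed into complex hyperplanes, the dimensions of their intersections are computed, and one hyperplane is shown not to be covered by countably many others.

The present note proves the theorem without this analysis. Among the zeros and poles of all the $h_j$, we take one of least modulus, say a zero or pole $\zeta$ of $h_k$, and we put $p=t\omega_k$. At $t=\zeta$, every other factor is evaluated strictly closer to the origin than $\zeta$, where it has no zeros or poles. So nothing can cancel. From complex analysis we need only the identity theorem in one variable. The theorems of Hadamard, Walther, Paley--Wiener and Lions recalled in [6] are not used in the proof.

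The quotients $h_j$, the idea of looking for an uncancelled zero or pole, and the routine $L^2$ estimate are taken from [6]. What is new here is the choice of the point $\zeta$ and of the line. Isolating an extremal singularity is an old device; related pole arguments are used, for example, to identify neural networks in [1], [4], [9]. Another possible route is through sums of ridge functions, as in [3] and in the classical proof of the Darmois--Skitovich theorem. One would take local logarithms, eliminate $N-1$ terms by successive directional derivatives or differences, conclude that each $\log h_j$ is a polynomial, and continue analytically. The argument below needs no logarithms and no elimination: one substitution suffices for all $N$ and $d$.

We fix notation in Section 2, state the theorem in Section 3, and prove it in Section 4.

\section{Preliminaries}

Definitions \eqref{F}--\eqref{A2} extend in the usual way to tempered distributions, on which $F$ is a bijection. For compactly supported $v$, a change of variables gives
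\begin{align}
Fv_{\alpha,y}(p)&=e^{i\alpha+iy\cdot p}\,\hat v(p),\qquad p\in\R^d,\label{B1}\\
F\tilde v_{\alpha,y}(p)&=e^{i\alpha+iy\cdot p}\,\overline{\hat v(p)},\qquad p\in\R^d.\label{B2}
\end{align}

Let $u\in L^2(\R)$ be non-zero and compactly supported. Then $\hat u$ is bounded and square integrable on $\R$, and the integral \eqref{F} extends it to a non-zero entire function. We write $Z_u$ for the zeros of $\hat u$ in $\C$, counted with multiplicity. Each disc contains only finitely many of them. For $u^*(s)=\overline{u(-s)}$, we have
\begin{equation}\label{star}
Fu^*(z)=\overline{\hat u(\bar z)},\quad z\in\C,\qquad\text{so that}\qquad Z_{u^*}=\overline{Z_u}.
\end{equation}

A quotient of two non-zero entire functions is regarded as a meromorphic function on $\C$, with its removable singularities filled in. Thus it has a zero or a pole exactly at the points where the numerator and the denominator vanish to different orders.

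Finally, $B_r=\{x\in\R^d:|x|\le r\}$.

\section{The main result}

Fix $d\ge2$, $N\ge1$, $\epsilon>0$, and directions
\begin{equation}\label{dir}
\omega_1,\dots,\omega_N\in\mathbb{S}^{d-1},\qquad \omega_j\ne\pm\omega_k\ \text{ for } j\ne k.
\end{equation}
For $j=1,\dots,N$, take
\begin{equation}\label{data}
f_j,g_j\in L^2(\R),\qquad \supp f_j,\ \supp g_j\subseteq[-\epsilon,\epsilon],\qquad |\hat f_j|=|\hat g_j|\not\equiv0\ \text{ on }\R,
\end{equation}
and suppose that
\begin{align}
Z_{g_j}&\ne Z_{f_j}\quad\text{for at least one } j,\label{H1}\\
Z_{g_l}&\ne \overline{Z_{f_l}}\quad\text{for at least one } l.\label{H2}
\end{align}
The oblique tensor products are the tempered distributions $f$, $g$ on $\R^d$ whose Fourier transforms are the bounded functions
\begin{equation}\label{prod}
\hat f(p)=\prod_{j=1}^N\hat f_j(\omega_j\cdot p),\qquad \hat g(p)=\prod_{j=1}^N\hat g_j(\omega_j\cdot p),\qquad p\in\R^d.
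\end{equation}

\medskip
\textbf{Theorem 3.1 (Novikov--Xu)}: \textit{Under assumptions \eqref{dir}--\eqref{H2}, the distributions $f$, $g$ in \eqref{prod} have the following properties:}

\textit{(i) both are supported in $B_{N\epsilon}$;}

\textit{(ii) $|\hat f|^2=|\hat g|^2\not\equiv0$ on $\R^d$;}

\textit{(iii) $g\ne f_{\alpha,y}$ and $g\ne\tilde f_{\alpha,y}$ for all $\alpha\in\R$, $y\in\R^d$; in particular, $f\ne g$;}

\textit{(iv) both belong to $L^2(B_{N\epsilon})$ if $\omega_1,\dots,\omega_N$ span $\R^d$.}

\medskip
In [6], conditions \eqref{H1}, \eqref{H2} are imposed for every index, although the argument there also uses only one index at a time. So the statement above contains Theorem 3.1 of [6]. The two remarks below are not needed for the proof.

\medskip
\textbf{Remark 3.1}: \textit{Conditions \eqref{H1}, \eqref{H2} are also necessary for (iii). Indeed, by Walther's theorem [10], assumption \eqref{data} and $Z_{g_j}=Z_{f_j}$ imply that $\hat g_j(z)=e^{i\alpha_j+i\beta_jz}\hat f_j(z)$ with real $\alpha_j$, $\beta_j$. If this holds for all $j$, then $g=f_{\alpha,y}$ with $\alpha=\sum\alpha_j$, $y=\sum\beta_j\omega_j$. For \eqref{H2}, replace $f_j$ by $f_j^*$.}

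\medskip
\textbf{Remark 3.2}: \textit{The proof in [6] also shows that $\hat g$ has different zeros in $\C^d$, counted with multiplicity, from $\hat f(p)$ and from $\overline{\hat f(\bar p)}$. In other words, $\hat g$ is not obtained from either function by multiplying by a zero-free entire function $E$. The proof in Section 4 gives this too: write $E(p)$ in place of $e^{i\alpha+iy\cdot p}$.}

\section{Proof of Theorem 3.1}

\textit{Item (i).} Let $\mu$ be the image of the finite complex measure $(2\pi)^{d-N}f_1(s_1)\cdots f_N(s_N)\,ds$ on $[-\epsilon,\epsilon]^N$ under the map $s\mapsto s_1\omega_1+\dots+s_N\omega_N$. This map takes values in $B_{N\epsilon}$, and Fubini's theorem gives $\hat\mu=\hat f$. Hence $f=\mu$ is supported in $B_{N\epsilon}$. The same applies to $g$.

\medskip
\textit{Item (ii).} The moduli of the products \eqref{prod} agree factor by factor. In any ball of $\R^d$, the zeros of $\hat f$ lie on finitely many hyperplanes $\omega_j\cdot p=\mathrm{const}$. Therefore
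\begin{equation}\label{dense}
\hat f\ne0\ \text{ on a dense subset of }\R^d.
\end{equation}

\textit{Item (iv).} Number the directions so that $\omega_1,\dots,\omega_d$ form a basis. In the linear coordinates $q_j=\omega_j\cdot p$, $j\le d$, the product of the first $d$ factors of $\hat f$ is $\hat f_1(q_1)\cdots\hat f_d(q_d)$, which is square integrable. The other factors are bounded. Thus $f\in L^2(B_{N\epsilon})$ by Plancherel's theorem and (i), and likewise for $g$.

\medskip
\textit{Item (iii).} Put $h_j=\hat g_j/\hat f_j$. By \eqref{data}, $|h_j|=1$ on $\R$ outside a discrete set, so $h_j$ has no real zeros or poles.

Suppose that $g=f_{\alpha,y}$. By \eqref{B1} and \eqref{prod}, the identity
\begin{equation}\label{id}
\prod_{j=1}^Nh_j(\omega_j\cdot p)=e^{i\alpha+iy\cdot p}
\end{equation}
holds wherever $\hat f(p)\ne0$. By \eqref{dense} and continuity, it holds for all $p\in\R^d$.

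The zeros and poles of $h_1,\dots,h_N$ together form a set which is non-empty by \eqref{H1} and finite in each disc. \emph{Let $\zeta$ be a point of this set with the least modulus}, and choose $k$ such that $\zeta$ is a zero or pole of $h_k$. Since $\zeta$ is not real, $\zeta\ne0$. Setting $p=t\omega_k$ in \eqref{id}, we obtain
\begin{equation}\label{line}
h_k(t)\prod_{j\ne k}h_j(c_jt)=e^{i\alpha+it\,y\cdot\omega_k},\qquad c_j=\omega_j\cdot\omega_k,
\end{equation}
for real $t$. By the identity theorem, \eqref{line} is an equality of meromorphic functions of $t\in\C$. (If $c_j=0$, the corresponding factor is the non-zero constant $h_j(0)$.)

For $j\ne k$, assumption \eqref{dir} gives $|c_j|<1$, and so $|c_j\zeta|<|\zeta|$. By the choice of $\zeta$, the value $h_j(c_j\zeta)$ is finite and non-zero. Hence the left-hand side of \eqref{line} has a zero or a pole at $t=\zeta$, while the right-hand side has neither. This contradiction shows that $g\ne f_{\alpha,y}$.

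Now replace every $f_j$ by $f_j^*$. By \eqref{star}, assumption \eqref{data} is preserved, condition \eqref{H1} for the new functions is exactly \eqref{H2}, and $\hat f$ becomes $\overline{\hat f}$ on $\R^d$. The case just treated gives $\hat g\not\equiv e^{i\alpha+iy\cdot p}\,\overline{\hat f}$. By \eqref{B2}, this means that $g\ne\tilde f_{\alpha,y}$. \hfill$\square$

\section*{References}

[1] F. Albertini, E. D. Sontag, V. Maillot, ``Uniqueness of weights for neural networks'', in: Artificial Neural Networks for Speech and Vision (R. Mammone, ed.), Chapman and Hall (1993)

[2] R. Barakat, G. Newsam, ``Necessary conditions for a unique solution to two-dimensional phase recovery'', Journal of Mathematical Physics, 25(11), 3190--3193 (1984)

[3] M. D. Buhmann, A. Pinkus, ``Identifying linear combinations of ridge functions'', Advances in Applied Mathematics, 22, 103--118 (1999)

[4] C. Fefferman, ``Reconstructing a neural net from its output'', Revista Matem\'atica Iberoamericana, 10, 507--555 (1994)

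[5] E. M. Hofstetter, ``Construction of time-limited functions with specified autocorrelation functions'', IEEE Transactions on Information Theory, 10, 119--126 (1964)

[6] R. G. Novikov, T. Xu, ``On non-uniqueness of phase retrieval in multidimensions'', Journal of Fourier Analysis and Applications, 32, 26 (2026); arXiv:2407.05030. Theorem numbers refer to the revised version; an earlier version has the oblique tensorization result as Theorem 1.

[7] R. G. Novikov, T. Xu, ``On phase retrieval for continuous and discrete Fourier transforms'', arXiv:2604.25662 (2026)

[8] J. Rosenblatt, ``Phase retrieval'', Communications in Mathematical Physics, 95, 317--343 (1984)

[9] V. Vla\v{c}i\'c, H. B\"olcskei, ``Affine symmetries and neural network identifiability'', arXiv:2006.11727 (2020)

[10] A. Walther, ``The question of phase retrieval in optics'', Optica Acta, 10(1), 41--49 (1963)

\end{document}
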